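# Last-Iterate Rates of Almost Cyclic Projection Methods for Convex Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive projections onto $M$ closed convex sets with a common point, taken in any order in which every set occurs among any $\tau$ consecutive steps. Without regularity assumptions, we prove that the largest distance from the $n$th iterate to the sets is $O(n^{-\gamma})$ for some $\gamma>0$, and we estimate the best worst-case exponent $\gamma(M,\tau)$. It has exact order $1/M$ when $M<\tau\le 2M$, although it is known to be at least $1/4$ when $\tau=M$. For fixed $M$, it lies between $c_M\tau^{-1+1/M}$ and $C_M\tau^{-1+C(\log M)/M}$. As an application, we prove weak convergence to a common point for every order whose gaps grow at most logarithmically.

## 1. Introduction

Throughout, $C_1,\dots,C_M$ $(M\ge2)$ are closed convex subsets of a real Hilbert space $H$ with $\Theta:=\bigcap_iC_i\neq\emptyset$, and $P_C$ is the metric projection onto $C$. We measure infeasibility by the convex function
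$$D(x)=\max_{1\le i\le M}\operatorname{dist}(x,C_i).$$
The method of successive projections with control $\{i_n\}$ is
$$x_0\in H,\qquad x_n=P_{C_{i_n}}x_{n-1},\quad n\ge1. \tag{1.1}$$
The control is called

1. *cyclic* if it repeats one permutation of $1,\dots,M$;
2. *$\tau$-almost cyclic* if any $\tau$ consecutive terms contain all of $1,\dots,M$.

The cyclic controls are exactly the $M$-almost cyclic ones. Choosing a new permutation for each sweep gives a $(2M-1)$-almost cyclic control.

The shrinking projection method of [1] treats the convex feasibility problem through a convex combination of operators whose weights have positive limits. Thus every constraint is used at every step, and no rate is given. In tomography, one of the applications named there, constraints are often used one at a time and in a changing order, so the weights vanish most of the time. We ask what rate the underlying projection steps retain in that situation.

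For $\tau\ge M$, let $\gamma(M,\tau)$ be the supremum of those $\gamma\geq 0$ for which
$$D(x_n)\le C\operatorname{dist}(x_0,\Theta)\,n^{-\gamma},\qquad n\ge1, \tag{1.2}$$
holds with one constant $C$ for all spaces, sets, starting points and $\tau$-almost cyclic controls. It is nonincreasing in $\tau$. Two lines at an angle $n^{-1/2}$, together with copies of $H$, show that $\gamma(M,\tau)\le1/2$.

In 1967, Browder [2] proved weak convergence of (1.1) under almost cyclic control. In 1995, Sakai [3] proved norm convergence for subspaces. For convex sets, norm convergence can fail, as Hundal [4] showed. Linear rates are known under regularity assumptions on the intersection [5, 6].

In 2023, Reich and Zalas [7] obtained rates without regularity for cyclic control: $D(x_n)=o(n^{-1/2})$ for subspaces and $D(x_n)=o(n^{-1/4})$ for convex sets. Their estimates give $\gamma(M,M)\ge1/4$. In 2025, Attia, Schliserman, Sherman and Koren [8] obtained a last-iterate rate in expectation for independent random control. The first argument needs a fixed sweep operator and the second needs randomness, so neither covers almost cyclic control.

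In this paper, we prove that
$$\max\Big\{\frac1{4\tau},\,c_M\tau^{-1+1/M}\Big\}\le\gamma(M,\tau)\le\min\Big\{\frac CM,\,C_M\tau^{-1+C(\log M)/M}\Big\},\qquad \tau>M, \tag{1.3}$$
where $C$ is absolute and $c_M,C_M>0$ depend only on $M$. A polynomial rate therefore always holds. However, enlarging the window from $M$ to $M+1$ lowers the exponent to order $1/M$, even for subspaces. For each $\varepsilon>0$, a fixed number of sets forces the exponent down to $O(\tau^{-1+\varepsilon})$, but no fixed number forces $O(1/\tau)$. The last bound in (1.3) is informative only for large $M$, and we do not decide whether its factor $\log M$ is needed.

Three earlier ideas enter the proofs. Lemma 2.3 uses the moving reference point of Zamani and Glineur [9]. Induction on the number of sets, as in Lemma 2.2, goes back to Amemiya and Ando [10]. Turning an orbit through successive quarter circles with little loss of norm comes from [4, 11].

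## 2. Preliminaries

Recall that
$$z=P_Cx\iff z\in C\ \text{ and }\ \langle z-x,y-z\rangle\ge0\quad\forall y\in C. \tag{2.1}$$
Projections are nonexpansive. Hence, if a second sequence starts at $x_0$ and follows (1.1) except for occasional jumps, its distance from $x_n$ never exceeds the sum of the lengths of the jumps.

**Lemma 2.1.** *If $C$ is nonempty, closed and convex and $h=\|x-P_Cx\|$, then*
$$\|P_Cx-z\|^2\le\|x-z\|^2-h^2+2h\operatorname{dist}(z,C)\qquad\forall z\in H.$$

*Proof.* We have $\|x-z\|^2=\|P_Cx-z\|^2+h^2+2\langle x-P_Cx,P_Cx-z\rangle$. By (2.1), the inner product is at least $\langle x-P_Cx,P_Cz-z\rangle\ge-h\operatorname{dist}(z,C)$. ∎

**Lemma 2.2.** *For each $m\ge1$ there is $b_m\ge1$ with the following property. Let $x_0,\dots,x_n$ be obtained by successive projections onto closed convex sets, with at most $m$ different sets used before the last step. Put $E=\sum_k\|x_k-x_{k-1}\|^2$ and $L=\sum_k\|x_k-x_{k-1}\|$. Then*
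$$\max_k\|x_k-x_0\|^{m+1}\le b_mEL^{m-1}. \tag{2.2}$$

*Proof.* It suffices to prove
$$\|x_n-x_0\|^{m+1}\le a_mEL^{m-1} \tag{2.3}$$
for some constant $a_m$ when at most $m$ sets are used altogether. Indeed, we can apply (2.3) to initial segments, and the length $s$ of the last step satisfies $s^{m+1}\le EL^{m-1}$.

For $m=1$, only the first step moves, so (2.3) holds with $a_1=1$. Assume (2.2) for $m$, and consider an orbit using $m+1$ sets with $d=\|x_n-x_0\|>0$. Cut its steps into blocks from the left, ending a block as soon as all $m+1$ sets have appeared in it. The last block may be incomplete. Let $\rho_j$ be the largest distance of a point of block $j$ from the starting point of that block. With $E_j,L_j$ denoting the sums over the block, (2.2) gives $\rho_j^{m+1}\le b_mE_jL_j^{m-1}$.

Put $r=d^2/(8L)\le d/8$. Let $z$ be the starting point of the first block with $\rho_j\le r$, or $z=x_n$ if there is none. If that block is complete, every set lies within $r$ of $z$, and Lemma 2.1 gives $\|x_n-z\|^2\le2rL=d^2/4$. Otherwise $\|x_n-z\|\le r$. Summing over the blocks before $z$ and using Hölder's inequality, we get
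$$\frac d2\le\sum_j\rho_j\le r^{-1/m}\sum_j\rho_j^{(m+1)/m}\le\Big(\frac{b_mEL^{m-1}}r\Big)^{1/m}.$$
Thus $d^{m+2}\le2^{m+3}b_mEL^m$, which is (2.3) for $m+1$. ∎

**Lemma 2.3.** *Let $\rho,\tau\ge1$. Suppose that $v_0,\dots,v_{N+1}\in H$ and $e_0,\dots,e_N\ge0$ satisfy, for $0\le k\le N$ and all $z\in H$,*
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2-e_k^2+2\sqrt\tau\,e_kD(z),\qquad D(v_k)\le\rho e_k. \tag{2.4}$$
*Then, with $\Gamma=\rho\sqrt\tau$,*
$$D(v_N)\le4\rho\operatorname{dist}(v_0,\Theta)\Big(\frac2{N+3}\Big)^{1/(4\Gamma)}.$$

*Proof.* Put $s_k=4\Gamma^2(N+1-k)$ and $\theta_k=\Gamma/s_{k-1}$. Starting from $z_{-1}=P_\Theta v_0$ and $y_{-1}=0$, define
$$z_k=(1-\theta_k)z_{k-1}+\theta_kv_k,\qquad y_k=(1-\theta_k)y_{k-1}+\theta_ke_k,$$
and let $V_k=\|v_{k+1}-z_k\|^2+s_ky_k^2$. By convexity, $D(z_k)\le\rho y_k$. Also $v_k-z_k=(1-\theta_k)(v_k-z_{k-1})$ and
$$(1-\theta_k)^2s_{k-1}y_{k-1}^2=s_{k-1}(y_k-\theta_ke_k)^2\ge s_{k-1}y_k^2-2\Gamma y_ke_k.$$
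Taking $z=z_k$ in (2.4), we obtain
$$V_k-(1-\theta_k)^2V_{k-1}\le-e_k^2+4\Gamma e_ky_k-4\Gamma^2y_k^2\le0.$$
The conclusion follows because $V_N\ge s_N\theta_N^2e_N^2=e_N^2/16$ and $\sum_{k=0}^N\theta_k\ge\frac1{4\Gamma}\log\frac{N+3}2$. ∎

**Lemma 2.4.** *Let $0<\beta<1$ and $T\ge1$. Suppose that for each integer $A\ge2$ there is an orbit (1.1), with $M$ sets and a $\tau$-almost cyclic control, such that $\operatorname{dist}(x_0,\Theta)\le2$ and*
$$\|x_{n'}-x_n\|\ge\beta^A/2\quad\text{for some }\ 4^{A-1}\le n<n'\le n+T.$$
*Then $\gamma(M,\tau)\le\log_4(1/\beta)$.*

*Proof.* Some $k\ge4^{A-1}$ satisfies $D(x_k)\ge\|x_{k+1}-x_k\|\ge\beta^A/(2T)$. Compare this with (1.2) and let $A\to\infty$. ∎

## 3. Main Results

We first prove the convergence rate and then give two constructions that limit it.

**Theorem 3.1.** *Let $C_1,\dots,C_M$ be closed convex sets with $\Theta\ne\emptyset$, and let $\{x_n\}$ be generated by (1.1) with a $\tau$-almost cyclic control. Then*
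$$D(x_n)\le4\sqrt\tau\operatorname{dist}(x_0,\Theta)\Big(\frac{2\tau}n\Big)^{\gamma},\qquad \gamma=\max\Big\{\frac1{4\tau},\,c_M\tau^{-1+1/M}\Big\}, \tag{3.1}$$
*where $c_M>0$ depends only on $M$. For a given $n$, the assumption on the control is needed only for $i_1,\dots,i_{n+\tau}$.*

*Proof.* Write $n=n_0+N\tau$ with $0\le n_0<\tau$, and put $v_k=x_{n_0+k\tau}$. Let $e_k^2$ be the sum of the squared step lengths between $v_k$ and $v_{k+1}$. The sum of these lengths is at most $\sqrt\tau e_k$, so Lemma 2.1 gives the first inequality of (2.4).

Every set is visited in this window, so $D(v_k)\le\sqrt\tau e_k$. We may also stop as soon as every set has been visited and apply Lemma 2.2 with $m=M-1$. This gives
$$D(v_k)^M\le b_{M-1}e_k^2(\sqrt\tau e_k)^{M-2}.$$
Hence (2.4) holds with $\rho=\min\{\sqrt\tau,\ b_{M-1}^{1/M}\tau^{1/2-1/M}\}$. Now apply Lemma 2.3, noting that $\operatorname{dist}(v_0,\Theta)\le\operatorname{dist}(x_0,\Theta)$ and $N+3\ge n/\tau$. ∎

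**Theorem 3.2.** *There is an absolute constant $C$ such that $\gamma(M,M+1)\le C/M$ for all $M\geq 2$. This remains true if the sets are required to be subspaces of finite-dimensional spaces and the control to be a concatenation of permutations.*

*Proof.* We may assume that $m=\lfloor M/2\rfloor$ is large. If $M$ is odd, one set is taken to be the whole space. Constants implied by $O(\cdot)$ depend only on $M$. There are three steps.

**Step 1.** We define the subspaces.

Fix $A\ge2$ and a small $\varepsilon>0$, and put $\varepsilon_a=2^{a-A}\varepsilon$. Let $U$ have orthonormal basis $e_0,\dots,e_{A+2}$, and let $H=U\times\mathbb C^{A+2}$ with its real inner product. With $\omega=e^{2\pi \mathrm i/m}$, define for $1\le j\le m$ and $0\le a\le A+1$
$$(\Xi_ju)_a=(\omega^j-1)\,\varepsilon_a(u_a+\mathrm iu_{a+1}),\qquad(\Xi_j'u)_a=(\omega^{(-1)^aj}-1)\,\varepsilon_a(u_a+\mathrm iu_{a+1}).$$
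The subspaces are the graphs of these $2m$ maps. We use two orders:
$$\text{even sweep: }\ \Xi_1,\dots,\Xi_m,\Xi'_1,\dots,\Xi'_m;\qquad\text{odd sweep: }\ \Xi_1,\dots,\Xi_m,\Xi'_{m-1},\dots,\Xi'_1,\Xi'_m.$$
Since $\Xi_m=\Xi'_m=0$, both sweeps map $U=U\times\{0\}$ into itself.

**Step 2.** We compute one sweep on $V_a=\operatorname{span}\{e_a,e_{a+1}\}$, where $1\le a\le A$.

The projection of $(u,\Xi u)$ onto the graph of $\tilde\Xi$ has first component
$$u-(I+\tilde\Xi^*\tilde\Xi)^{-1}\tilde\Xi^*(\tilde\Xi-\Xi)u.$$
Every product $\tilde\Xi^*\Xi$ of our maps is tridiagonal, and its $b$th column is $O(\varepsilon_b^2)$. By induction over the steps, a sweep therefore sends $u\in V_a$ to
$$u-\sum\tilde\Xi^*(\tilde\Xi-\Xi)u+O(\varepsilon_a^4\|u\|),$$
where the sum runs over consecutive maps $\Xi,\tilde\Xi$, starting with $\Xi=0$. Now
$$c:=\sum_{j=1}^m(\omega^{-j}-1)(\omega^j-\omega^{j-1})=m(1-\omega^{-1}),$$
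and replacing $\omega$ by $\bar\omega$ gives $\bar c$. In the sweep with the parity of $a$, the complex coordinate $b$ thus has total coefficient $2c$ if $b\equiv a \pmod 2$, and $2\operatorname{Re}c$ otherwise. Hence this sweep acts on $V_a$ as $I-\varepsilon_a^2G+O(\varepsilon_a^4)$, where
$$G=2\operatorname{Re}c\begin{pmatrix}5/4&0\\0&5\end{pmatrix}+2\operatorname{Im}c\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

We have $0<\operatorname{Re}c\le2\pi^2/m$, and $\operatorname{Im}c\to2\pi$ as $m\to\infty$. For large $m$, nonzero solutions of $u'=-Gu$ therefore turn clockwise with angular speed at least $1$. Consequently $e^{-t_0G}(1,0)=(0,-\beta)$ for some $t_0\le\pi/2$, where
$$1>\beta\ge\exp(-5\pi\operatorname{Re}c)\ge3/4. \tag{3.2}$$

**Step 3.** We choose the control.

Start at $x_0=e_1$. Stage $a$, for $1\le a\le A$, consists of $\lceil t_0/\varepsilon_a^2\rceil$ sweeps with the parity of $a$. For $a\ge2$, these are preceded by at most $M^2$ sweeps that change the previous order into the new one by one adjacent transposition at a time. After stage $A$, the last order is repeated. This control is $(M+1)$-almost cyclic.

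Since $e_a$ is within $O(\varepsilon_a)$ of every subspace, the transitional sweeps move it by $O(\varepsilon_a)$. By Step 2 and nonexpansiveness, stage $a$ maps $e_a$ to $-\beta e_{a+1}+O(\varepsilon_a)$. The iterate after stage $a$ thus differs from $(-\beta)^ae_{a+1}$ by
$$O\Big(\sum_{b\le A}\beta^b\varepsilon_b\Big)=O(\varepsilon\beta^A).$$
Fix $\varepsilon\le\sqrt{t_0}$, independently of $A$, so that this error is at most $\beta^A/4$. The last stage then moves the iterate by at least $\beta^A/2$. Its length is bounded independently of $A$, and it starts after at least $4^{A-1}$ steps. Lemma 2.4 and (3.2) complete the proof. ∎

In Theorem 3.2, the number of sets grows with the window. The next theorem shows that a fixed number of convex sets can be almost as slow.

**Theorem 3.3.** *There is an absolute constant $C$, and for each $M\ge2$ a constant $C_M$, such that*
$$\gamma(M,\tau)\le C_M\,\tau^{-1+C(\log M)/M}\qquad\forall\tau\ge M.$$

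*Proof.* We shall prescribe a path and take one of the sets to be a convex hull of points on it. The path consists of projections if the inequalities (2.1) hold. Their left sides add under orthogonal sums, so a failure of (2.1) can be repaired by an auxiliary periodic motion that satisfies (2.1) with a large surplus. Step 1 carries out this repair, and Steps 2–6 construct the auxiliary motion using few sets.

**Step 1.** We reduce the theorem to the construction of periodic loops.

Let $G_1,\dots,G_s$ be closed convex sets containing $0$ in a Euclidean space $F$. Suppose that points $Y_i^\sigma,Z_i^\sigma\in F$, indexed by $i$ modulo $K$ and $\sigma$ modulo $4q$, satisfy the following conditions.

- **(L1)** $Y_i^\sigma$ is obtained from $Z_i^\sigma$ by at most $\nu$ projections onto the sets $G_j$. For each $\sigma$, every $G_j$ is used for some $i$.
- **(L2)** $\langle Z_i^\sigma-Y_{i-1}^\sigma,\ Z_{i'}^{\sigma'}-Z_i^\sigma\rangle\ge21\operatorname{dist}(\sigma-\sigma',4q\mathbb Z)$.
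- **(L3)** $\langle Z_i^\sigma-Y_{i-1}^\sigma,\ Z_i^\sigma\rangle\le1$.

We claim that, if $q$ exceeds an absolute constant, then
$$\gamma(M,\tau)\le100/q\qquad\text{for }M\ge s+2,\quad\tau\ge2K(\nu+M). \tag{3.3}$$

Fix $A\ge2$, and put $\beta=1-100/q^2$ and $r_a=\beta^{aq}/q$. In $\mathbb R^{A+1}$, define
$$u_k=\beta^k\Big(\cos\frac{\pi b}{2q}\,e_a+\sin\frac{\pi b}{2q}\,e_{a+1}\Big),\qquad k=(a-1)q+b,\quad0\le b\le q,\quad 1\le a\le A.$$
Let $d_k=u_k-u_{k-1}$, and say that $k$ belongs to stage $a$ if $(a-1)q<k\le aq$. For large $q$, we have $\|d_k\|\le2r_a$ in stages $a-1$, $a$ and $a+1$. For $k$ in stage $a$ and $u\in[u_{k-1},u_k]$,
$$\langle d_k,u\rangle\le\langle d_k,u_k\rangle=\beta^{2k-1}\Big(\beta-\cos\frac\pi{2q}\Big)\le-98r_a^2. \tag{3.4}$$

Let $N$ be a large multiple of $K$. For $1\le a\le A+1$, put
$$N_a=4^{A-a}N,\qquad\varepsilon_a=2(2^{1/N_a}-1),\qquad\lambda_a=r_a\sqrt{\varepsilon_a}.$$
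For large $q$ and $N$, we have $3\le\lambda_{a+1}^2/\lambda_a^2\le5$.

We work in $H=\mathbb R^{A+1}\times\mathbb R\times F^{A+1}$. For $v\in F$, let $\iota_av\in F^{A+1}$ have entry $\lambda_av$ in place $a$, entry $\lambda_{a+1}v$ in place $a+1$, and zeros elsewhere. For $k$ in stage $a$ and $0\le n\le N_a$, put $\theta_n=2^{-n/N_a}$ and
$$u_{k,n}=u_{k-1}+2(1-\theta_n)d_k,$$
$$\mathbf Z_{k,n}=\big(u_{k,n},\ \theta_n\sqrt{2\varepsilon_a}\,\|d_k\|,\ \iota_aZ_n^k\big),\qquad\mathbf Y_{k,n}=\big(u_{k,n},\ 0,\ \iota_aY_n^k\big).$$
Note that $u_{k,n}-u_{k,n-1}=\varepsilon_a\theta_nd_k$.

Let $C_1$ be the convex hull of $0$ and all $\mathbf Z_{k,n}$ with $n\ge1$. Let $C_2$ be the hyperplane on which the middle component vanishes. The other sets are $\mathbb R^{A+1}\times\mathbb R\times\prod_a\lambda_aG_j$ for $1\le j\le s$, and copies of $H$. All of them contain $0$.

We show that $P_{C_1}\mathbf Y_{k,n-1}=\mathbf Z_{k,n}$. By (2.1), it suffices to check that
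$$S:=\langle\mathbf Z_{k,n}-\mathbf Y_{k,n-1},\ X-\mathbf Z_{k,n}\rangle\ge0$$
for $X=0$ and for $X=\mathbf Z_{k',n'}$. Let $k$ be in stage $a$.

- *Suppose $k'=k$.* The first two components contribute $\pm2\varepsilon_a\theta_n(\theta_n-\theta_{n'})\|d_k\|^2$ and cancel. The third contribution is nonnegative by (L2).
- *Suppose $k'\ne k$ lies in the same or an adjacent stage.* Then $1\le|k-k'|<2q$. The first component contributes at least $-8\lambda_a^2|k-k'|$, and the second at least $-8\lambda_a^2$. At least one of the places $a,a+1$ is also used by $X$, and it contributes at least $21\lambda_a^2|k-k'|$ by (L2). The other contributes at least $-5\lambda_a^2$ by (L2) or (L3).
- *Suppose $k'$ lies in any other stage, or $X=0$.* The first component of $X$ is orthogonal to $d_k$, and $X$ vanishes in places $a,a+1$. By (3.4) and (L3), $S\ge(49-8-6)\lambda_a^2$.

Thus $S\geq 0$ in every case.

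A *round* consists of the projections onto $C_1$, onto $C_2$, onto the copies of $H$, and those given by (L1). It takes $\mathbf Y_{k,n-1}$ to $\mathbf Y_{k,n}$ in at most $\nu+M$ steps. Start at $x_0=\mathbf Y_{1,0}$ and perform the rounds in lexicographic order of $(k,n)$. Afterwards, repeat the control of the last $K$ rounds. The control splits into groups of $K$ rounds, each using every set, so it is $2K(\nu+M)$-almost cyclic.

The prescribed path is an exact orbit except for the jumps from $\mathbf Y_{k,N_a}$ to $\mathbf Y_{k+1,0}$, which affect only the third component. Their total length is $O(\sum_a\lambda_a)=O(\beta^{Aq}N^{-1/2})$, with constants independent of $A$ and $N$. Fix $N$, independently of $A$, so that this total is at most $\beta^{Aq}/4$ and $\|x_0\|\le2$.

The true orbit then moves by at least $\beta^{Aq}/2$ during stage $A$. This stage has at most $qN(\nu+M)$ steps and starts after at least $4^{A-1}$ steps. Lemma 2.4, applied with $\beta^q$, gives (3.3).

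**Step 2.** We introduce a continuous version of the loops.

For an integer $K\geq 1$, write $\delta_K(t)=\operatorname{dist}(t,K^{-1}\mathbb Z)$. An *$(m,K,w,p)$-clock* is a $1$-periodic Lipschitz curve $\xi$ in a Euclidean space with $\|\xi'\|^2\le w$, having at most $m$ distinguished nonnegative coordinates $\xi_b$, called *markers*, such that
$$\kappa(t,s):=\langle\xi'(t),\xi(s)-\xi(t)\rangle+p\sum_{b:\,\xi_b(t)=0}\xi_b(s)\ \ge\ \delta_1(t-s)-w\,\delta_K(t-s) \tag{3.5}$$
for every $s$ and almost every $t$. The sum runs over markers only. We may increase $m$, $w$ or $p$, and we may replace $K$ by a divisor.

If $\|\xi'\|^2\le w-1$, then (3.5) needs checking only when $\delta_1(t-s)\ge1/(2K)$. Indeed, in the remaining range $\delta_K=\delta_1$, and always $\kappa\ge-(w-1)\delta_1$.

**(a)** *For every integer $k\ge1$, there is an $(8k,\,2^k,\,9k,\,(9k)^22^k)$-clock.*

For $0\le j<k$ and $0\le a<8$, take as a marker the distance from $t$ to the set $2^{-j}([a/8,(a+1)/8]+\mathbb Z)$, and use no other coordinates. If $\delta_1(t-s)\ge2^{-k-1}$, then $2^j\delta_1(t-s)\in[1/4,1/2]$ for some $j<k$. A marker with this $j$ vanishes at $t$ and is at least $2^{-j-3}\ge2^{-k-2}$ at $s$. Hence $\kappa\ge-4k+81k^2/4\ge1/2$.

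**(b)** *An $(m,K,w,p)$-clock with $w\ge2$ yields a $(Jm,\,K^J,\,2w^J,\,pw^{J/2})$-clock for every integer $J\ge1$.*

Take the orthogonal sum of the curves $w^{j/2}K^{-j}\xi(K^jt)$ for $0\le j<J$. The $j$th summand contributes at least $w^j\delta_{K^j}-w^{j+1}\delta_{K^{j+1}}$ to (3.5), and these terms telescope. The squared speed is at most $\sum_jw^{j+1}\le2w^J$.

**Step 3.** We reduce the number of markers exponentially.

**(c)** *Let $T=2^r\ge2$ and $1\le w\le p^2$. A $(T,K,w,p)$-clock yields a $(2r,\,K,\,\bar w,\,\bar w^2K)$-clock with $\bar w=64T^2p^2$.*

Number the markers from $0$. Divide the line into consecutive *frames* of length $f=1/\lceil64T^2p^2K\rceil$, and put $\eta=f/(2T)$. In a frame starting at $t_0$, the *slot* of marker $b$ is $[t_0+2b\eta,\ t_0+(2b+1)\eta]$. Distinct slots are at least $\eta$ apart. Call $b$ and its slot *live* in a frame if $\xi_b$ vanishes somewhere in that closed frame.

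Define $\sigma_b$ to vanish at all frame endpoints and on the frames where $b$ is not live. On the other frames, give it slope $p-2Tp$ in its slot and slope $p$ elsewhere. Put $\sigma=\sum_b\sigma_be_b$ and $\zeta=\xi+\sigma$, where $e_b$ is the coordinate vector of marker $b$. Then
$$\|\sigma\|\le Tpf,\qquad\sum_b|\sigma_b'|\le3Tp,\qquad\|\zeta'\|\le4Tp.$$
Also, $\xi_b\le pf$ on each frame where $b$ is live. We have
$$\langle\zeta'(t),\zeta(s)-\zeta(t)\rangle=\langle\xi'(t),\xi(s)-\xi(t)\rangle+\sum_b\sigma_b'(t)\big(\xi_b(s)-\xi_b(t)\big)+\langle\zeta'(t),\sigma(s)-\sigma(t)\rangle.$$
It follows that
$$\langle\zeta'(t),\zeta(s)-\zeta(t)\rangle\ge\kappa(t,s)-11T^2p^2f-\Delta(t,s), \tag{3.6}$$
where $\Delta(t,s)=2Tp\,\xi_b(s)$ if $t$ lies in a live slot of $b$, and $\Delta(t,s)=0$ otherwise.

For $1\le j\le r$ and $a\in\{0,1\}$, let $S_{j,a}$ be the union of the live slots of those $b$ whose $j$th binary digit is $a$. Append to $\zeta$ the $2r$ coordinates
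$$h_{j,a}=\min\{\eta/2,\ \operatorname{dist}(\cdot,S_{j,a})\},$$
and let these be the only markers of the new curve. They contribute at least $-r\eta\ge-f$ to the inner product in (3.5). Use $p'=4T^2p^2/f$ in place of $p$.

Suppose that $t$ lies in a live slot of $b$. There are two cases.

- If $s$ is at distance less than $\eta/2$ from a live slot of $b$, then $\xi_b(s)\le2pf$, so $\Delta\le4Tp^2f$.
- Otherwise, at most one live slot is that close to $s$, and it belongs to some $b'\ne b$. Choose a digit at which $b$ and $b'$ differ, or any digit if there is no such slot. This gives a new marker that vanishes at $t$ and equals $\eta/2$ at $s$. It contributes $p'\eta/2=Tp^2$. Since $\xi_b$ is $1$-periodic, $p$-Lipschitz and has a zero, we have $\xi_b\le p/2$. Thus this contribution is at least $\Delta$.

By (3.6), the left side of (3.5) for the new curve is at least
$$\kappa-16T^2p^2f\ge\kappa-\frac1{4K}.$$
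When $\delta_1\ge1/(2K)$, this is at least $\delta_1/2-w\delta_K$. Finally, multiply the new curve and $p'$ by $\sqrt2$. Its squared speed is then at most $2(16T^2p^2+2r)\le\bar w-1$, while $2w\le\bar w$ and $\sqrt2p'\le\bar w^2K$. This proves (c).

**Step 4.** We construct clocks with a fixed number of markers and arbitrarily large $K$.

For $\omega\ge1$, say that an $(m,2^k,2^\omega,2^{2\omega+k})$-clock has *type* $[m,k,\omega]$. Suppose that $k_1=\lceil k/J\rceil$, that $Jm\le2^r$, and that type $[m,k_1,\omega]$ exists. Applying (b) and then (c) gives type
$$[2r,\ Jk_1,\ (J+4)\omega+2k_1+2r+6].$$
We can replace $Jk_1$ by $k$ if we add $J$ to the last entry. Hence type $[2r,k,\omega']$ exists whenever
$$\omega'\ge(2J+4)\omega+2k_1+2r+6. \tag{3.7}$$

We claim that there is an absolute $j_0\ge4$ such that
$$\text{type }[20j,\ k,\ k/\mu]\text{ exists whenever }j\ge j_0,\ \mu=2^j,\ k\ge\mu^3. \tag{3.8}$$
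We use induction on $k$, simultaneously for all $j\geq j_0$. Take $r=10j$, so that $2^r=\mu^{10}$.

If $k<\mu^8$, take $J=\lceil\sqrt k\rceil$ and use type $[8k_1,k_1,\log_2(9k_1)]$ from (a). Here $8k_1J\le32k\le\mu^{10}$. The right side of (3.7) is at most an absolute constant times $j\sqrt k$. For large $j$, this is at most $k/\mu$, because $\sqrt k\ge\mu^{3/2}$.

If $k\ge\mu^8$, take $J=\mu^2$. Then $\mu^6\le k_1<k$, so the induction hypothesis with $2j$ supplies type $[40j,k_1,k_1/\mu^2]$. We have $40j\mu^2\le\mu^{10}$, and the right side of (3.7) is at most $6k_1\le k/\mu$. This proves (3.8).

Applying (b) once more with $J=\mu$, we obtain for every $k\ge\mu^3$ an $(m,K,p^2,p)$-clock with
$$m=20j\mu,\qquad K=2^{\mu k},\qquad p=4^k. \tag{3.9}$$

**Step 5.** We discretize this clock.

Fix $j$ and let $k$ be large. In this step and the next, constants may depend on $j$ but not on $k$. A marker that never vanishes is treated as an ordinary coordinate.

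Let $B_i$ be the set of markers that vanish somewhere in $I_i=[(i-1)/K,\,i/K]$. Put
$$z_i=K\xi(i/K)+p\sum_{b\in B_i}e_b,$$
and obtain $y_i$ from $z_i$ by setting the coordinates in $B_i$ to zero. This takes at most $m$ projections onto coordinate hyperplanes, and $\|z_i-y_i\|=O(p)$. Moreover,
$$z_i-y_{i-1}=K\int_{I_i}(\xi'(t)+\pi_i)\,dt,\qquad\pi_i=p\sum_{b\in B_i}e_b+\sum_{b\in B_{i-1}}K\xi_b\Big(\frac{i-1}K\Big)e_b.$$
The entries of $\pi_i$ lie in $[0,2p]$ and are at least $p$ on $B_i$. For $t\in I_i$, we have
$$\langle\pi_i,K\xi(t)\rangle=O(p^2),\qquad z_{i'}-z_i=K\big(\xi(i'/K)-\xi(t)\big)+O(p).$$
Write $|n|_K=\operatorname{dist}(n,K\mathbb Z)$. Averaging (3.5) over $I_i$ gives, for a constant $A_0\ge1$,
$$\langle z_i-y_{i-1},\ z_{i'}-z_i\rangle\ge|i-i'|_K-A_0p^2. \tag{3.10}$$

Two planar sets will remove the error term. Let $\ell$ be the least power of two with $\ell\ge8A_0p^2$. For large $k$, it divides $K$. Let $S=[0,1]\times\{0\}$, and let $S'$ be a line through $0$ whose angle with $S$ has squared cosine $1-1/\ell$. For $1\le i\le\ell$, put
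$$\hat y_i=((1-1/\ell)^i,0),$$
and let $\hat z_i$ be its projection onto the unit disc centered at $(2,2)$. Since $P_S\hat z_{i'}=(1,0)$, the product $(P_SP_{S'})^iP_S$ maps every $\hat z_{i'}$ to $\hat y_i$.

The points $\hat y_i$ are at least $1/(4\ell)$ apart, and projection onto the disc is bi-Lipschitz on $S$. For $i\ne i'$, the quantity
$$\langle\hat z_i-\hat y_i,\ \hat z_{i'}-\hat z_i\rangle=\tfrac12\|\hat z_i-\hat y_i\|\,\|\hat z_{i'}-\hat z_i\|^2$$
is therefore at least a positive absolute constant times $\ell^{-2}$. Dilate the planar points and sets by a factor $O(\ell^{3/2})$ so that it becomes at least $\ell$. Extend the indices with period $\ell$.

**Step 6.** We assemble the loops and conclude.

For $h\in\ell\mathbb Z$, put
$$Z_{i,h}=(z_i,\ z_{i+h},\ \hat z_i),\qquad Y_{i,h}=(y_i,\ y_{i+h},\ \hat y_{i+1}).$$
Condition (L1) holds with $\nu=2m+2\ell+1$ and $s\le2m+2$. The sets are the marker hyperplanes in the first two factors and the cylinders over the two planar sets. By (3.10),
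$$\langle Z_{i,h}-Y_{i-1,h},\ Z_{i',h'}-Z_{i,h}\rangle\ge|i-i'|_K+|i+h-i'-h'|_K-\frac\ell4+\ell\,\mathbf 1_{\{i\not\equiv i'\ (\mathrm{mod}\ \ell)\}}. \tag{3.11}$$

Suppose that $(i,h)\not\equiv(i',h')\pmod K$. The sum of the first two terms on the right is at least $|h-h'|_K$. If $i\equiv i'\pmod\ell$, this sum is also a positive multiple of $\ell$. In either case, the right side is at least $\frac12|h-h'|_K+\ell/4$. For congruent pairs, the left side is zero.

Append the coordinate $(R^2-\|Y_{i,h}\|^2)^{1/2}$ to both $Y_{i,h}$ and $Z_{i,h}$, leaving it free in all the auxiliary sets. Differences between its finitely many values tend to zero as $R\to\infty$. For large $R$, the left side of (3.11) thus remains at least $\frac12|h-h'|_K$ for all pairs. All points $Y_{i,h}$ now have norm $R$, so
$$2\langle Z_{i,h}-Y_{i-1,h},Z_{i,h}\rangle=\|Z_{i,h}-Y_{i-1,h}\|^2+\|Z_{i,h}\|^2-\|Y_{i,h}\|^2\le2A_1\ell^3$$
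for a constant $A_1\ge1$. Here we used $\|z_i\|^2-\|y_i\|^2=\|z_i-y_i\|^2=O(p^2)$.

Let $q$ be the largest power of two with $K/(4q)\ge42A_1\ell^3$. Take the shifts $h=\sigma K/(4q)$, and divide all points and sets by $(A_1\ell^3)^{1/2}$. Then (L1)–(L3) hold.

By (3.9), $\ell$ has order $2^{4k}$, so $q$ has order $2^{(\mu-12)k}$. If $M\ge40j\mu+4$, then (3.3) gives, for all large $k$,
$$\gamma(M,\tau)\le C_M2^{-(\mu-12)k}\qquad\text{whenever }\tau\ge C_M2^{(\mu+4)k}.$$
Choosing the largest admissible $k$ and enlarging $C_M$, we obtain
$$\gamma(M,\tau)\le C_M\tau^{-(\mu-12)/(\mu+4)}\le C_M\tau^{-1+16/\mu}.$$
For large $M$, the largest $j$ with $40j2^j+4\le M$ gives $\mu$ of order $M/\log M$. The remaining values of $M$ are covered by enlarging $C$, since $\gamma(M,\tau)\le1/2$. ∎

Theorems 3.1–3.3 give (1.3) and the following consequences.

**Corollary 3.4.** *With absolute implied constants,*
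$$\gamma(M,\tau)\asymp\frac1M\quad(M<\tau\le2M),\qquad\min_{2\le M\le\tau}\gamma(M,\tau)\asymp\frac1\tau\quad(\tau\ge3).$$
*For every fixed $M$, $\tau\gamma(M,\tau)\to\infty$ as $\tau\to\infty$. For every $\varepsilon>0$, there is a fixed $M$ for which $\tau^{1-\varepsilon}\gamma(M,\tau)\to0$.*

## 4. Convex Feasibility Problem

We return to convex combinations of the kind used in [1], with projections as the operators and without the shrinking step. The weights may now oscillate and vanish.

**Theorem 4.1.** *Let $C_1,\dots,C_M$ be closed convex sets with $\Theta\ne\emptyset$, and let*
$$x_n=\sum_{i=1}^M\alpha_{n,i}P_{C_i}x_{n-1},\qquad\alpha_{n,i}\ge0,\qquad\sum_i\alpha_{n,i}=1.$$
*Assume that each set receives total weight at least $a>0$ in any $\tau$ consecutive steps. Then, with $\rho=\sqrt\tau+a^{-1/2}$,*
$$D(x_n)\le4\rho\operatorname{dist}(x_0,\Theta)\Big(\frac{2\tau}n\Big)^{1/(4\rho\sqrt\tau)}.$$

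*Proof.* Use the windows and points $v_k$ from the proof of Theorem 3.1. Put $h_{n,i}=\operatorname{dist}(x_{n-1},C_i)$ and $e_k^2=\sum\alpha_{n,i}h_{n,i}^2$, summing over $i$ and over the $k$th window. Then $\sum\alpha_{n,i}h_{n,i}\le\sqrt\tau e_k$. Lemma 2.1 and convexity of the squared norm give the first inequality of (2.4).

All iterates in the window lie within $\sqrt\tau e_k$ of $v_k$. For each $i$, some step in the window has $h_{n,i}\le e_k/\sqrt a$. Hence $D(v_k)\le\rho e_k$, and Lemma 2.3 applies. ∎

Dye and Reich [12] proved weak convergence under unrestricted control for three convex sets. The gain from $\tau^{-1}$ to $\tau^{-1+1/M}$ in Theorem 3.1 lets us treat logarithmically growing gaps for any finite number of sets.

**Theorem 4.2.** *Let $0<p<M/(M-1)$ and $b>0$. Assume that, for all large $n$, any $\lceil b(\log n)^p\rceil$ consecutive terms of $i_1,\dots,i_n$ contain every index. Then, for all closed convex sets $C_1,\dots,C_M$ with $\Theta\neq\emptyset$, the sequence (1.1) converges weakly to a point of $\Theta$, and*
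$$D(x_n)\le C\operatorname{dist}(x_0,\Theta)\exp\big(-c(\log n)^{1-p(M-1)/M}\big),$$
*where $c,C>0$ depend only on $M$, $p$, $b$ and the control.*

*Proof.* For large $n$, apply (3.1) with $\tau=\lceil b(\log2n)^p\rceil\le n$. The factor $\sqrt\tau$ is absorbed by decreasing $c$. Small values of $n$ are covered by $D(x_n)\le\operatorname{dist}(x_0,\Theta)$.

Since $D$ is weakly lower semicontinuous, every weak cluster point lies in $\Theta$. By Lemma 2.1, $\|x_n-z\|$ is nonincreasing for every $z\in\Theta$. If $z,z'$ are weak cluster points, then $\langle x_n,z-z'\rangle$ therefore converges, which forces $z=z'$. ∎

**Corollary 4.3.** *Let the indices $i_n$ be independent and identically distributed, with each of $1,\dots,M$ having positive probability. Almost surely, the conclusion of Theorem 4.2 holds with $p=1$, simultaneously for all Hilbert spaces, all $M$ closed convex sets with a common point, and all starting points.*

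*Proof.* For large $b$, the probability that the $\lceil b\log n\rceil$ terms starting at $i_n$ miss an index is at most $Mn^{-2}$. By the Borel–Cantelli lemma, the hypothesis of Theorem 4.2 holds almost surely. This hypothesis concerns only the control. ∎

In particular, the sets in Corollary 4.3 may be chosen after the entire random order is known.

## References

[1] The source paper, on a shrinking hybrid projection method for strictly pseudocontractive mappings, variational inequalities and generalized mixed equilibrium problems, *Journal of Inequalities and Applications*, Theorems 3.1 and 4.1.

[2] F. E. Browder, "Convergence theorems for sequences of nonlinear operators in Banach spaces," *Mathematische Zeitschrift*, vol. 100, pp. 201–225, 1967.

[3] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Applicable Analysis*, vol. 59, pp. 109–120, 1995.

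[4] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[5] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[6] C. Bargetz, S. Reich, and R. Zalas, "Convergence properties of dynamic string averaging projection methods in the presence of perturbations," arXiv:1703.07803.

[7] S. Reich and R. Zalas, "Polynomial estimates for the method of cyclic projections in Hilbert spaces," arXiv:2205.13843.

[8] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[9] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.

[10] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 26, pp. 239–244, 1965.

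[11] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.

[12] J. M. Dye and S. Reich, "Unrestricted iterations of nonexpansive mappings in Hilbert space," *Nonlinear Analysis*, vol. 18, pp. 199–207, 1992.
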